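# Satisfied Neurons Dictate and Veto: Counterexamples to Convergence for Full-Batch BackMAN

Claude

*Autonomous unpublished manuscript*

## Abstract

BackMAN is a training rule derived from a game in which neurons compete for the attention of the next layer. It equals gradient descent for specially chosen update budgets. We show that, with a common budget, it does not inherit the guarantees of gradient descent, however small that budget is. All our results concern full batches, linear outputs and squared loss. Any dataset with nonnegative unit inputs and nonnegative labels can be padded with extra samples and one extra output so that a one-hidden-layer ReLU network of prescribed width, trained by BackMAN from Gaussian weights, with high probability ends up predicting zero on every original sample. The added labels vanish with the initialization scale. A second construction enlarges and rescales a trained ReLU network of any depth on such inputs, after which BackMAN erases its predictions although the original samples remain in the training set. For networks with one scalar hidden weight, we also prove that disagreement between two outputs can block learning forever, away from every stationary point.

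## 1 Introduction

A long-standing aim in learning theory is to obtain global learning from local incentives. If each neuron pursues its own objective and the network nevertheless reduces its loss, training needs no central coordinator. Such a proposal needs a link from incentives to an update rule, and a second link from that rule to the loss.

Soltani Moakhar et al. (2023) studied the first link. Their neurons maximize the norm of their outgoing weights, subject to a budget on each update. Under an independence assumption and nondegeneracy conditions, best responses approach a rule called BackMAN as a *common* budget $\alpha$ tends to zero (their Theorems 3.2–3.4). For the second link, they show that BackMAN is gradient descent when each neuron's budget equals its gradient norm (their Theorem 3.1). These two results use different budgets. The natural improvement would be a guarantee on the loss for a small common budget.

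We show that no general guarantee of this kind exists. In BackMAN, **the influence of an output on the hidden layer is inversely proportional to the norm of its own gradient**. An output that has nearly optimized its own weights has a gradient of order $\alpha$, even if its residual is large. We call it *satisfied*. Its relative influence is then at least of order $1/\alpha$, so reducing the budget amplifies the difference from error-backpropagation.

Our contributions, all for full-batch squared loss with linear outputs, are the following. First, every dataset with nonnegative unit inputs and nonnegative labels has a padding on which a randomly initialized one-hidden-layer ReLU network, with high probability, permanently switches off on the original samples (Theorem 1). Second, a trained ReLU network of any depth on such inputs can be extended, at arbitrarily small cost in loss, so that the same happens (Theorem 3). Third, with one scalar hidden weight and a constant budget, two disagreeing outputs whose optimal weights vary slowly freeze that weight, with probability tending to one from nearby random starts (Theorem 4). Finally, a three-weight example stays far from stationarity under every small non-increasing schedule (Theorem 5).

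## 2 Related Work

**Outgoing weights as an incentive**: Before BackMAN, outgoing weight norms served as a neuron's worth in Lewis & Harris (2014) and as the basis of its reward in Chung (2022). We take the BackMAN rule as given and study its trajectories. We know of no earlier convergence theorem or counterexample for it with a common budget.

**Normalized gradients**: Yu et al. (2017) normalize gradients block by block after the backward pass. Cabana & Lago-Fernández (2021) normalize during that pass, with one scalar per layer, which preserves each layer's gradient direction. BackMAN uses one scalar per neuron. Arora et al. (2022) showed that normalized gradient descent on a quadratic reaches gradients of the order of the step size and generically oscillates with period two. That observation underlies our mechanism, and Lemma A.1 is an elementary moving-target version of its first part.

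**Several objectives**: Multi-task methods often rebalance gradients (Chen et al., 2018), and multiple-gradient descent stops at Pareto-stationary points by design (Désidéri, 2012). Theorem 4 finds similar stopping in BackMAN, where it comes from the discreteness of the steps.

**Dying ReLUs**: Li et al. (2026) study training-time attacks that exploit dead units. We also use the familiar fact that an inactive ReLU passes no signal. In our constructions, the cause of death is BackMAN's normalization.

## 3 Method

Section 3.1 fixes the setting, and Section 3.2 rewrites BackMAN as a weighted vote. Sections 3.3 and 3.4 state the two kinds of failure. All proofs are in Appendix A.

### 3.1 Setting

**Notation**: We consider a multilayer perceptron with $L\ge2$ layers and no trainable biases. Rows index samples, $a^{[0]}$ is the input matrix, and $z^{[l]}=a^{[l-1]}w^{[l]\top}$. Hidden layers have activations $a^{[l]}=f(z^{[l]})$ and slopes $M^{[l]}=f'(z^{[l]})$, with $f$ piecewise linear. The slope of ReLU at zero is zero.

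Write $A=a^{[L-1]}$. Output $k$ is linear, with weights $v_k$ and labels $y_k$. We set
$$e_k=y_k-Av_k,\qquad \ell_k=\tfrac12\|e_k\|^2,\qquad \ell=\sum_k\ell_k,\qquad G_k=A^\top e_k=-\nabla_{v_k}\ell .$$
Unmarked norms are Euclidean or operator norms.

**Setup**: At iteration $\tau$, all neurons have budget $\alpha_\tau>0$. Starting from $r^{[L]}_{:k}=e_k$, BackMAN computes
$$c^{[l]}_i=\frac{\alpha_\tau}{\|r^{[l]\top}_{:i}a^{[l-1]}\|},\qquad g^{[l]}=r^{[l]}\operatorname{diag}(c^{[l]}),\qquad r^{[l-1]}=(g^{[l]}w^{[l]})\odot M^{[l-1]}.$$
It then adds $g^{[l]\top}a^{[l-1]}$ to every $w^{[l]}$ simultaneously. Each neuron thus moves by at most $\alpha_\tau$.

We abbreviate $c_k=c^{[L]}_k$ and $t_\tau=\sum_{j<\tau}\alpha_j$. An *$\bar\alpha$-schedule* is any sequence with $\alpha_\tau\le\bar\alpha$ and $t_\tau\to\infty$.

**Assumptions**: As in the theory of Soltani Moakhar et al., every iteration uses the whole dataset. They exclude vanishing denominators. To define every run, we set $c^{[l]}_i=c_\circ$ in that case, for an arbitrary fixed $c_\circ>0$. The neuron concerned does not move.

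### 3.2 Relation to Gradient Descent

When all $G_k$ are nonzero, neuron $i$ of the last hidden layer moves in the direction of
$$-\sum_k\frac{\nabla_{w^{[L-1]}_i}\ell_k}{\|G_k\|}.\tag{1}$$
With one hidden layer and one output, every neuron therefore moves along its own negative gradient. A second output is enough for all the failures below.

There are two cases. A satisfied output can outvote all unsatisfied ones, which we call *dictatorship*. An output may also win only some of the votes, but enough of them to block progress. We call this a *veto*.

### 3.3 Dictatorship

In this section $f$ is ReLU. A *base dataset* consists of $N$ entrywise nonnegative unit vectors, such as normalized images, with labels $Y\in\mathbb R^{N\times K}$.

A *padding* adds $m$ input coordinates, on which the base inputs are zero, and $m$ samples supported on those coordinates. It also adds an output, numbered $0$, with labels
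$$y_0=\epsilon\bar y,\qquad \bar y_s=\begin{cases}-1&\text{on base samples,}\\ m^{-1/2}&\text{on padded samples.}\end{cases}$$
A run *collapses* if, from some iteration on, the last hidden layer is zero on every base sample. All predictions on those samples are then zero, and $\ell\ge\frac12\|Y\|_F^2$ forever.

**Theorem 1.** *Fix a base dataset with $Y\ge0$, a width $n$, and $\delta>0$. There are $m$ and $\Lambda$, depending only on $N,K,n,\delta$, with the following property.*

*Let $\sigma>0$. Pad with the $m$ new standard basis vectors, each labelled $\Lambda\sigma^2$ on outputs $1,\dots,K$. Draw all weights of a network with one hidden layer of width $n$ independently from $\mathcal N(0,\sigma^2)$. Then there are $\epsilon_0,\kappa>0$ such that, with probability at least $1-\delta$, BackMAN collapses for every $\epsilon\in(0,\epsilon_0]$ and every $\kappa\epsilon^2$-schedule.*

The padding does not depend on the sampled weights. It may contain many samples, but for $\epsilon\le\sigma^2$ all the added labels together have norm $O(\sigma^2)$.

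For the simplest base dataset, we verify that error-backpropagation succeeds on the same instances. By *gradient flow* we mean any absolutely continuous curve that follows the negative backpropagated gradient at almost every time, with any slope in $[0,1]$ at a ReLU breakpoint.

**Proposition 2.** *In Theorem 1, let the base dataset be the single scalar input $1$ with label $1$, and let $\epsilon\le\sigma^2$. Write the initial weights as $\sigma\xi$. With probability at least $1-(3/4)^n$ over $\xi$, the limiting loss of gradient flow tends to zero as $\sigma\to0$.*

The next theorem separates BackMAN from every method that does not increase the loss, and it holds at every depth.

**Theorem 3.** *Fix a base dataset and a ReLU network of any depth $L\ge2$, with last hidden width $n$ and loss $\ell_{\rm base}$. Assume that $a^{[L-2]}$ has no zero row. For every $\eta>0$ there are a padding with $n$ samples, an extended network and $\bar\alpha>0$ such that:*

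1. *The extended network makes the same predictions on the base samples for outputs $1,\dots,K$, and its loss on the padded dataset is less than $\ell_{\rm base}+\eta$.*
2. *From every start in a neighborhood of this network, BackMAN collapses under every $\bar\alpha$-schedule.*

*The extension adds $n$ neurons to each of the layers $1,\dots,L-2$ and rescales the last two layers by reciprocal factors.*

The assumption on $a^{[L-2]}$ holds whenever the network's prediction is nonzero on each base sample. Here the padding depends on the network, and its labels on outputs $1,\dots,K$ need not be small.

If $\ell_{\rm base}=0$, the loss rises from below $\eta$ to at least $\frac12\|Y\|_F^2$ and never returns below that value. Soltani Moakhar et al. observed reduced forgetting on a benchmark. In the worst case, however, BackMAN forgets a task completely while training on all of its samples at every iteration.

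### 3.4 Veto

Collapse involves dead units, so it leaves open whether BackMAN at least approaches stationary points. To answer this, take scalar inputs and a single hidden neuron with weight $w$. Put $a(w)=(f(wx_s))_s$, and define the optimal weight and loss of output $k$ by
$$v_k^*(w)=\frac{\langle y_k,a(w)\rangle}{\|a(w)\|^2},\qquad \ell_k^*(w)=\tfrac12\|y_k-v_k^*(w)a(w)\|^2 .$$

**Theorem 4.** *Consider any such network and dataset with $K\ge2$ outputs. Suppose that $a$ is affine and nonzero near $w_*$, and that:*

1. $(\ell_1^*)'(w_*)>0>(\ell_2^*)'(w_*)$,
2. $|(v_k^*)'(w_*)|<1$ *for $k=1,2$.*

*For every $\delta>0$ there is a neighborhood $U$ of $(w_*,v_1^*(w_*),\dots,v_K^*(w_*))$ such that, for any initial law with a density supported in $U$, BackMAN with constant budget $\alpha$ satisfies*
$$\lim_{\alpha\to0^+}\Pr\big[\,|w(\tau)-w_*|<\delta\text{ for all }\tau\,\big]=1 .$$

The first assumption says that two outputs prefer opposite directions. The second says that both can keep up with their optimal weights. Neither restricts the total derivative $\sum_k(\ell_k^*)'(w_*)$, and both survive when $y_1$ is multiplied by an arbitrarily small positive constant. An output with a negligible share of the loss can thus block a move that all the others favor.

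That proof uses the lattice created by a constant budget. The following example shows that decaying the budget is not a general remedy.

**Theorem 5.** *Let $f(z)=1+z$. Take the two inputs $x=\pm1$ and two outputs with labels $y_1(x)=R^3x+R$ and $y_2(x)=R^2$. For all large $R$, there are $\bar\alpha>0$ and a neighborhood $U$ of $(w,v_1,v_2)=(0,R,R^2)$ such that, from every start in $U$:*

1. *Under every non-increasing schedule with $\alpha_0\le\bar\alpha$, every BackMAN iterate has $\ell\ge(R^3-1)^2$ and $|\partial\ell/\partial w|\ge R^4/4$.*
2. *Gradient flow has limiting loss at most $R^4+R^2$.*

The zero predictor has loss $R^6+R^4+R^2$. BackMAN retains a fraction $1-O(R^{-2})$ of it, while gradient flow retains $O(R^{-2})$. The loss in this example is a polynomial, so breakpoints play no role.

## 4 Conclusion

Small common budgets, the regime in which BackMAN was derived from incentives, do not give it the guarantees of gradient descent. With squared loss and two or more outputs, it need not approach a stationary point or even preserve a nearly perfect fit. These are worst-case, full-batch statements about the update rule. They do not contradict the conditional equilibrium theorems of Soltani Moakhar et al., or their experiments with mini-batches and softmax outputs. They show that a convergence theorem for this setting must restrict the instances or change the rule.

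## A Proofs

### A.1 Dictatorship

We first prove two lemmas. Write $\Sigma=A^\top A$, and let $A_0$ and $B$ be the base and padded rows of $A$. When $\Sigma$ is invertible, put $v_k^*=\Sigma^{-1}A^\top y_k$ and $D_k=\|v_k-v_k^*\|$, so that $G_k=\Sigma(v_k^*-v_k)$.

**Lemma A.1.** *Suppose that, up to some iteration, $\Sigma$ is invertible with condition number at most $\chi$, the budgets are at most $\bar\alpha$, and $v_k^*$ moves by at most $\alpha_\tau/(4\chi)$ in step $\tau$. Up to that iteration,*
$$D_k(\tau)\le\max\{4\chi\bar\alpha,\ D_k(0)-t_\tau/(2\chi)\}.$$

*Proof.* Write $D=D_k(\tau)$ and $\alpha=\alpha_\tau$. Suppose $D\ge2\chi\alpha$. The cosine between $G_k$ and $v_k^*-v_k$ is at least $1/\chi$, so
$$\|v_k(\tau+1)-v_k^*(\tau)\|^2\le D^2-\frac{2\alpha D}{\chi}+\alpha^2\le\Big(D-\frac{3\alpha}{4\chi}\Big)^2 .$$
Hence $D_k(\tau+1)\le D-\alpha/(2\chi)$. If instead $D<2\chi\alpha$, then $D_k(\tau+1)\le D+2\alpha\le4\chi\bar\alpha$. Induction completes the proof. ∎

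**Lemma A.2.** *Fix a padded dataset apart from $\epsilon$, numbers $\chi\ge1$ and $0<T_1<T$, and a compact set $\mathcal I$ of ReLU networks on which $2\chi\|v_0\|<T_1$. Let $\mathcal R$ consist of the networks obtained from members of $\mathcal I$ by moving each neuron at most $T$. Let $\phi_s$ be the rows of $\Phi=a^{[L-2]}$. Assume that throughout $\mathcal R$:*

- *(a) $\Sigma$ is invertible with condition number at most $\chi$;*
- *(b) all entries of $\Sigma^{-1}A^\top\bar y$ are positive;*
- *(c) $G_k\ne0$ for $k\ge1$;*
- *(d) the base rows of $\Phi$ are nonnegative, nonzero and orthogonal to the padded rows.*

*Then there are $\epsilon_0,\kappa\in(0,1]$ such that the following holds for $0<\epsilon\le\epsilon_0$, budgets at most $\kappa\epsilon^2$, and starts in $\mathcal I$. Whenever $T_1\le t_\tau\le T$, the update $\Delta_i$ of each neuron $i$ in layer $L-1$ satisfies, for every base sample $s$,*
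$$\langle\Delta_i,\phi_s\rangle\le-\alpha_\tau M^{[L-1]}_{s,i}\frac{\|\phi_s\|^2}{5\sqrt N\,\|\Phi\|}.\tag{2}$$

*Proof.* Iterates with $t_\tau\le T$ lie in the compact set $\mathcal R$. Below, $C$ denotes a large constant independent of $\epsilon$, $\kappa$ and the run.

By (a), $\Sigma^{-1}A^\top\bar y$ is a Lipschitz function of the weights on $\mathcal R$, and $v_0^*$ is $\epsilon$ times this function. For small $\epsilon_0$, Lemma A.1 therefore applies to output $0$, and $2\chi D_0(0)\le T_1$. So $D_0\le4\chi\kappa\epsilon^2$ when $T_1\le t_\tau\le T$.

We have $\|y_0-Av_0^*\|\le\|y_0\|=\epsilon\sqrt{N+1}$. Using (b) and compactness, for small $\kappa$ we obtain
$$c_0\ge\frac{\alpha_\tau}{C\kappa\epsilon^2},\qquad \min_i v_{0,i}\ge\frac{\epsilon}{C},\qquad\|e_0\|\le2\sqrt N\,\epsilon .$$
The first bound also holds when $G_0=0$, since then $c_0=c_\circ$ and $\alpha_\tau\le\kappa\epsilon^2$. Because $A$ and $v_0$ are nonnegative, $e_{0,s}\le-\epsilon$ on base samples.

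Fix $i$ and put $p=c_0v_{0,i}\epsilon\ge\alpha_\tau/(C^2\kappa)$. By (c) and compactness, for small $\kappa$,
$$\Big\|\sum_{k\ge1}c_kv_{k,i}e_k\Big\|\le C\alpha_\tau\le p/2 .$$
Thus $q=\sum_{k\ge0}c_kv_{k,i}e_k$ satisfies $q_s\le-p/2$ on base samples, and $\|q\|\le\frac52\sqrt N\,p$.

The update direction is $F=\sum_{s'}M^{[L-1]}_{s',i}q_{s'}\phi_{s'}$. By (d),
$$\langle F,\phi_s\rangle\le-\tfrac p2M^{[L-1]}_{s,i}\|\phi_s\|^2,\qquad\|F\|\le\tfrac52\sqrt N\,p\,\|\Phi\| .$$
If $F=0$, both sides of (2) vanish. Otherwise $\Delta_i=\alpha_\tau F/\|F\|$, which gives (2). ∎

#### A.1.1 Proof of Theorem 1

Divide weights and budgets by $\sigma$ and labels by $\sigma^2$. This maps BackMAN runs to BackMAN runs, with a different $c_\circ$. Since we use only the sign of $Y$ in choosing $m$ and $\Lambda$, we may assume $\sigma=1$.

Choose $\rho=\rho(N,K,n,\delta)$ so that, with probability at least $1-\delta/3$, all initial $\|v_k\|$ and all initial base pre-activations $|z^{[1]}_{s,i}|$ are at most $\rho$. Set
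$$\chi=4n,\quad T_1=8n\rho+1,\quad T=T_1+1+5N(\rho+T_1+1),\quad\Lambda=4\sqrt n(\rho+T).$$
None of these depends on $m$. On this event, moving each neuron at most $T$ leaves
$$\|A_0\|_F\le\sqrt{Nn}(\rho+T),\qquad\|B-B(0)\|_F\le\sqrt n\,T.\tag{3}$$

The rows of $B(0)$ are independent rectified standard Gaussian vectors. Their mean and second moment are
$$\gamma=\frac{\mathbf 1}{\sqrt{2\pi}},\qquad\Gamma=\frac{\pi-1}{2\pi}I+\frac1{2\pi}\mathbf 1\mathbf 1^\top .$$
The eigenvalues of $\Gamma$ lie in $(1/4,n)$, the entries of $\gamma$ exceed $1/3$, and $\Gamma^{-1}\gamma$ is a positive multiple of $\mathbf 1$.

Fix a small tolerance. By (3) and the law of large numbers, for large $m$ the quantities $\Sigma/m$, $B^\top\mathbf 1/m$ and $A^\top\bar y/\sqrt m$ are within that tolerance of $\Gamma$, $\gamma$ and $\gamma$. This holds simultaneously for all the moved networks, outside a further event of probability $\delta/3$. Take a compact set $\mathcal I$ of such initializations with probability at least $1-\delta$.

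Conditions (a) and (b) hold on $\mathcal R$ if the tolerance is small. Since $A_0$ and $Y$ are nonnegative, for $k\ge1$ we have
$$\mathbf 1^\top G_k\ge\Lambda\,\mathbf 1^\top B^\top\mathbf 1-\mathbf 1^\top\Sigma v_k\ge\frac{\Lambda mn}{3}-mn\sqrt n(\rho+T)>0 .$$
This is (c). Finally, $\Phi$ is the input matrix, so (d) holds with $\|\phi_s\|=1$ and $\|\Phi\|\le\sqrt N$.

By Lemma A.2, while $T_1\le t_\tau\le T$ no base pre-activation increases, and each positive one decreases by at least $\alpha_\tau/(5N)$. At the first such iteration, $t_\tau\le T_1+1$, so all of them are at most $\rho+T_1+1$. At the first iteration with $t_\tau>T$, all are therefore nonpositive.

From then on, $r^{[1]}$ vanishes on base samples. Hidden updates are supported on the new coordinates, so the base pre-activations never change again. ∎

#### A.1.2 Proof of Proposition 2

An absolutely continuous pre-activation has zero derivative almost everywhere on its zero set. The chain rule therefore holds almost everywhere along the flow, and $\ell$ is non-increasing.

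Let $u\in\mathbb R^n$ be the hidden weights on the base coordinate, and let $b$ be the other hidden weights. Write $v=v_1$ and $e=1-\langle v,u_+\rangle$. With probability $1-(3/4)^n$, some neuron $i$ starts with $u_i,v_i>0$. Fix such a $\xi$, on which constants may depend, and fix $\eta\in(0,1/2)$.

For each group $h\in\{u,v,b,v_0\}$, homogeneity gives
$$\frac{d}{dt}\|h\|^2=2\sum(y-\hat y)\hat y\le\frac12\sum y^2,$$
where the sums run over the predictions $\hat y$ that depend on $h$. For $b$ and $v_0$ the right side is $O(\sigma^4)$. Hence, for $t\le\sigma^{-1/2}$,
$$\|b\|,\|v_0\|=O(\sigma),\qquad\|u\|,\|v\|=O(\sigma^{-1/4}).\tag{4}$$
All residuals other than $e$ are thus $O(\sigma^{3/4})$. With $P=\sigma+\|u\|+\|v\|$ and $M$ the slopes on the base sample,
$$\dot v=e\,u_++O(\sigma^2P),\qquad\dot u=e\,M\odot v+O(\sigma^2P).$$

Suppose $e>\eta$ throughout $[0,\sigma^{-1/2}]$, and put $E(t)=\exp\int_0^te$. Grönwall's inequality gives $P=O(\sigma E)$. While $\mu=\min(u_i,v_i)$ is positive, $\dot\mu\ge e\mu-O(\sigma^3E)$. Consequently,
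$$\mu/E\ge\mu(0)-O(\sigma^{5/2})\ge\mu(0)/2$$
on the whole interval. At its end, $\mu\ge\frac12\mu(0)\exp(\eta\sigma^{-1/2})$, which contradicts (4) for small $\sigma$.

Since $e(0)\to1$, we have $e=\eta$ at some time in the interval. From that time on, $\ell\le\eta^2/2+O(\sigma^{3/2})$. As $\eta$ is arbitrary, the claim follows. ∎

#### A.1.3 Proof of Theorem 3

**Construction**: Let $\sigma>0$ be small. Multiply $w^{[L-1]}$ by $\sigma$ and $w^{[L]}$ by $1/\sigma$. Add $n$ new units to each of the layers $0,\dots,L-2$, where layer $0$ is the input.

For $j\le n$, *lane $j$* is the path through the $j$-th new unit of each of these layers that ends at the existing neuron $j$ of layer $L-1$. Give the lane edges weight $1$. Give every other new edge in layers $1,\dots,L-1$ weight $-1$, and set $v_0=0$.

Padded input $j$ is $\sqrt\sigma$ times the $j$-th new basis vector. Its label on each output $k\ge1$ is the prediction of this network plus $\sigma^{1/4}$.

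All activations are nonnegative. By induction over layers $0,\dots,L-2$, base samples activate only old units there. Likewise, padded sample $j$ activates only lane $j$ in layers $0,\dots,L-1$. These facts depend only on the signs of the new weights. The base predictions are unchanged, and the loss is
$$\ell_{\rm base}+\tfrac12Kn\sqrt\sigma+\tfrac12(N+1)\epsilon^2 .$$
This proves part 1 for small $\sigma$ and $\epsilon\le\sigma$.

**Applying Lemma A.2**: Let $\mathcal I$ consist of the networks in which every neuron is within $\sigma$ of the construction. Take $\chi=2$, $T_1=5\sigma$ and $T=C_1\sigma$, where $C_1$ is chosen below. On $\mathcal R$, with implied constants that may depend on $C_1$,
$$A_0=O(\sigma),\quad B=\sqrt\sigma I+O(\sigma^{3/2}),\quad\Sigma=\sigma I+O(\sigma^2),\quad A^\top\bar y=\sqrt{\sigma/n}\,\mathbf 1+O(\sigma).$$
For $k\ge1$ we have $v_k=O(1/\sigma)$. So $e_k$ is $O(1)$ on the base samples and $\sigma^{1/4}\mathbf 1+O(\sqrt\sigma)$ on the padding, and
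$$G_k=\sigma^{3/4}\mathbf 1+O(\sigma).$$
The base rows of $\Phi$ are within $O(\sigma)$ of their original values. Conditions (a)–(d) therefore hold for small $\sigma$. Moreover, the fraction in (2) is then at least some $\theta\in(0,1]$ that depends only on the original network and data.

Take $\epsilon=\min(\epsilon_0,\sigma)$ and $\bar\alpha=\min(\kappa\epsilon^2,\sigma)$.

**Reaching collapse**: For a base sample $s$, write $z_{s,i}=z^{[L-1]}_{s,i}$. In a step with $T_1\le t_\tau<t_{\tau+1}\le T$, it changes by
$$\langle\Delta_i,\phi_s(\tau)\rangle+\big\langle w^{[L-1]}_i(\tau+1),\,\phi_s(\tau+1)-\phi_s(\tau)\big\rangle\le-\theta\alpha_\tau\mathbb 1[z_{s,i}>0]+O(\sigma\alpha_\tau).$$
The error bound holds because $\phi_s$ is supported on old units, where the weights of neuron $i$ are $O(\sigma)$.

Define $\Psi=\sum_{s,i}(z_{s,i}+\sigma)_+$, summing over base samples. Since $\theta\alpha_\tau\le\sigma$, for small $\sigma$ each such step lowers $\Psi$ by at least $\theta\alpha_\tau/2$, provided some $z_{s,i}$ is positive.

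At the first of these steps, $t_\tau\le6\sigma$. Hence $\Psi\le C_0\sigma$ there, with $C_0$ independent of $C_1$. The budgets of these steps sum to at least $(C_1-7)\sigma$. Choose $C_1=8+2C_0/\theta$. Since $\Psi\ge0$, some iterate in $\mathcal R$ has all $z_{s,i}\le0$.

**Permanence**: At that iterate, two properties hold:

- (i) all edges between old and new units within layers $0,\dots,L-2$ have negative weights;
- (ii) layer $L-1$ is zero on all base samples.

A hidden weight changes only if some sample activates both of its ends. Under (i), no sample does so for the edges in (i), so (i) persists.

Under (ii), every $r^{[l]}$ with $l\le L-1$ vanishes on base samples. Padded samples do not activate old units in layers $0,\dots,L-2$, so no weight leaving those units changes. These weights determine the base pre-activations, so (ii) persists as well. ∎

### A.2 Veto

With one hidden neuron, $G_k=\|a\|^2(v_k^*-v_k)$. Put $H_k=-\partial\ell_k/\partial w$. BackMAN becomes
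$$v_k\leftarrow v_k+\alpha_\tau\operatorname{sign}(G_k),\qquad w\leftarrow w+\alpha_\tau\operatorname{sign}\Big(\sum_kc_kH_k\Big).$$
If $|(v_k^*)'|\le\mu$ between $w(\tau)$ and $w(\tau+1)$, then
$$D_k(\tau+1)\le|D_k(\tau)-\alpha_\tau|+\mu\alpha_\tau.\tag{5}$$

#### A.2.1 Proof of Theorem 4

Shrink $\delta$ so that the hypotheses hold throughout $J=[w_*-\delta,w_*+\delta]$, with $|(v_k^*)'|\le\mu<1$ for $k=1,2$. Let $U$ be a bounded box on which $|w-w_*|<\delta/4$ and $D_1,D_2<(1-\mu)\delta/4$. We first take the uniform law on $U$, and follow the run while $w\in J$.

Every $v_k$ moves toward $v_k^*(w)$, so all $v_k$ and $H_k$ are bounded uniformly in $\alpha\le1$. By (5), for $k=1,2$,
$$D_k(\tau)\le\max\{(1+\mu)\alpha,\ D_k(0)-(1-\mu)\alpha\tau\}.$$
Reaching $|w-w_*|\ge\delta/2$ requires $\alpha\tau\ge\delta/4$. At every such iterate, therefore,
$$D_1,D_2\le(1+\mu)\alpha.\tag{6}$$

**The lattice**: At $v_k=v_k^*$ we have $H_k=-(\ell_k^*)'$. For each choice of signs, $\sum_k\pm H_k/G_k$ is thus a rational function with a pole along $G_1=0$, so it is not identically zero. The states where some $G_k$ or $\sum_kc_kH_k$ vanishes form a null set.

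A run visits only translates of its start by $\alpha\mathbb Z^{K+1}$. Almost surely, then, every weight moves by exactly $\pm\alpha$ in every step. A visit to the *site* $w_j=w(0)+j\alpha$ must have $\tau\equiv j\pmod2$, and so $v_k\in v_k(0)+j\alpha+2\alpha\mathbb Z$. Define
$$\varphi_k(j)=\operatorname{dist}\Big(j+\frac{v_k(0)-v_k^*(w_j)}{\alpha},\ 2\mathbb Z\Big).$$
At every visit to $w_j$, the ratio $D_k/\alpha$ either equals $\varphi_k(j)$ or is at least $2-\varphi_k(j)$.

**Barriers**: Fix a small $\theta>0$ with $\theta^2<1-\mu$. Call a site in $(w_*+\delta/2,w_*+\delta)$ a *barrier* if $\varphi_1(j)\le\theta^2$ and $\varphi_k(j)\ge\theta$ for all $k\ne1$.

At any visit to a barrier, (6) forces $D_1\le\theta^2\alpha$, while $D_k\ge\theta\alpha$ for $k\neq1$. In particular, $H_1$ is negative and bounded away from zero. For a constant $C$ and small $\theta$,
$$\sum_kc_kH_k\le-\frac1{C\theta^2}+\frac C\theta<0 .$$
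So $w$ moves left at every visit, and never passes the barrier.

**Existence**: Since $\ell_1^*$ is not constant, $v_1^*$ is a nonzero affine function divided by a polynomial of degree exactly two. It is therefore not affine on any interval, and $(v_1^*)'(\bar w)$ is irrational at some $\bar w\in(w_*+\delta/2,w_*+\delta)$.

Consider the rotation of $\mathbb R/2\mathbb Z$ by $1-(v_1^*)'(\bar w)$. There is $Q=Q(\theta)$ such that any $Q$ consecutive points of any orbit include one within $\theta^2/2$ of zero. On the first $Q$ sites above $\bar w$, the expression inside $\varphi_1$ differs from such an orbit by $O(Q^2\alpha)$, by Taylor's theorem. For small $\alpha$, one of these sites has $\varphi_1(j)\le\theta^2$.

The first such $j$ depends only on $w(0)$ and $v_1(0)$. Conditionally on these, each other $v_k(0)$ is uniform on a fixed interval, so $\Pr[\varphi_k(j)<\theta]=\theta+O(\alpha)$. A barrier thus exists with probability at least $1-K\theta-O(\alpha)$.

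The same argument with output $2$ gives a barrier on the left. Letting $\alpha\to0$ and then $\theta\to0$, the Lebesgue measure of the failing starts tends to zero. Their probability under any fixed density does too. ∎

#### A.2.2 Proof of Theorem 5

The loss and the optimal output weights are
$$\ell=(R^3-v_1w)^2+(R-v_1)^2+(v_2w)^2+(R^2-v_2)^2,$$
$$v_1^*=\frac{R^3w+R}{1+w^2},\qquad v_2^*=\frac{R^2}{1+w^2}.$$
Also $|G_k|=2(1+w^2)D_k$, $H_1=2v_1(R^3-v_1w)$ and $H_2=-2v_2^2w$.

**Part 1**: Let $\rho=1/(4R^2)$. Take $\bar\alpha<\rho/4$, and take $U$ small enough that $|w(0)|<\rho/4$ and $D_1(0),D_2(0)<1$. For large $R$ and $|w|\le\rho$,
$$0.7R\le v_1^*\le1.25R,\qquad(v_1^*)'\ge R^3/2,\qquad|(v_2^*)'|\le1/2 .$$
Each $v_k$ moves toward $v_k^*$. So while $|w|\le\rho$, we have $v_1\in[R/2,2R]$ and $v_2\in[R^2/2,2R^2]$. It follows that
$$|v_1w|\le1,\qquad R^4/2\le H_1\le6R^4,\qquad|H_2|\le2R^2 .$$
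These bounds imply both claimed inequalities, so it suffices to confine $w$.

For $w<0$, both $H_k$ are positive and $w$ moves right. Thus $w>-\rho/4$. Suppose that $w$ exceeds $3\rho/4$ for the first time at iteration $\tau_1$. All iterates up to $\tau_1$ have $|w|\le\rho$.

Call a step $\tau<\tau_1$ *late* if $D_2(\tau)>2\alpha_\tau$, and put $\Psi_\tau=(D_2(\tau)-\frac32\alpha_\tau)_+$. By (5) with $\mu=1/2$,
$$\Psi_{\tau+1}\le\Psi_\tau-\tfrac12\alpha_\tau\mathbb 1[\tau\text{ is late}]+\tfrac32(\alpha_\tau-\alpha_{\tau+1}).$$
The total budget $S$ of the late steps is therefore at most $2D_2(0)+3\alpha_0$.

Consider a step that is not late and has $w\ge\rho/2$. Then $c_2\ge\min(1/5,c_\circ)$ and $H_2\le-R^2/16$. If $w$ does not move left, then $c_1H_1\ge c_2|H_2|$, which implies
$$D_1(\tau)\le CR^2\alpha_\tau\tag{7}$$
with $C$ depending only on $c_\circ$. This bound is immediate if $G_1=0$.

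If such a step moves $w$ right, it raises $v_1^*$ by at least $R^3\alpha_\tau/2$. For large $R$,
$$D_1(\tau+1)\ge(R^3/2-CR^2-1)\alpha_\tau>CR^2\alpha_{\tau+1}.$$
By (7), the next step is late or moves left.

Now take the final stretch of iterations before $\tau_1$ on which $w\ge\rho/2$. It begins below $\rho/2+\alpha_0$. Each rightward step in it is the last step, or is late, or is followed by a late step, or is followed by a leftward step. Since $\sum_\tau(\alpha_\tau-\alpha_{\tau+1})\le\alpha_0$, the net displacement is at most $2S+2\alpha_0$. Hence
$$\rho/4\le2S+3\alpha_0\le4D_2(0)+9\alpha_0 .$$
This is false when $U$ and $\bar\alpha$ are small enough.

**Part 2**: The loss minimized over $v_1,v_2$ is
$$\ell^*(w)=R^6+R^4+R^2-\frac{(R^3w+R)^2+R^4}{1+w^2}.$$
The fraction is a Rayleigh quotient in $(w,1)$ with a nonzero off-diagonal entry. So the only critical points of $\ell^*$ are its global maximum and its global minimum, and neither is at $w=0$. Shrink $U$ so that $\ell<\max\ell^*$ on $U$.

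Gradient flow exists for all time and has $\int_0^\infty\|\nabla\ell\|^2\,dt<\infty$. Choose times tending to infinity along which $\nabla\ell\to0$ and $w\to w_\infty\in[-\infty,\infty]$. Along them,
$$\ell-\ell^*(w)=\frac{G_1^2+G_2^2}{4(1+w^2)}\to0 .$$
If $w_\infty$ is infinite, the limiting loss is $R^4+R^2$. Otherwise $w_\infty$ is a critical point of $\ell^*$. It is not the maximum, because the loss never increases. The limiting loss is then $\min\ell^*\le R^4+R^2$. ∎
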